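# Weighted Partial Set Multicover with Bounded Edge Size and Demands: A Ratio That Is Optimal under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $b,l\ge 2$ be constants, and let $\mathcal H=(V,\mathcal E)$ be a hypergraph with edges of size at most $l$, non-negative edge costs and vertex demands between $1$ and $b$. PARTIAL SET $b$-MULTICOVER asks for a cheapest set of edges that meets the demands of at least $p$ vertices. El Ouali, Munstermann and Srivastav (Algorithmica 74, 2016) showed that bounded edge size helps in approximating the full multicover problem, and they proposed the partial problem for further study. To our knowledge, the best ratio known for it in terms of the edge size is $l$. We give a deterministic polynomial-time algorithm with ratio $l(b-1)/b+\epsilon$ for every constant $\epsilon>0$, with no restriction on the vertex degrees. We also prove that ratio $l(b-1)/b-\epsilon$ is impossible, even for unit costs, if the Small-Set Expansion Hypothesis holds and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Under these assumptions the approximation threshold is thus determined for every pair $b,l\ge2$. As a special case, the algorithm has ratio $3/2+\epsilon$ for weighted set cover and weighted partial set cover with sets of size at most three.

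## 1 Introduction

PARTIAL SET $b$-MULTICOVER combines two standard extensions of set cover: elements may need several sets, and some elements may be left out. We use the language of hypergraphs. Let $\mathcal H=(V,\mathcal E)$ have $n$ vertices, $m$ edges, maximum vertex degree $\Delta$, and edges of size at most $l$. Every edge $E$ has a rational cost $c(E)\ge0$, and every vertex $v$ has a demand $b_v\in\{1,\dots,b\}$.

A set $C\subseteq\mathcal E$ *serves* $v$ if at least $b_v$ edges of $C$ contain $v$. Given an integer $p$, the task is to serve at least $p$ vertices at minimum cost. This minimum is denoted by Opt. The case $p=n$ is set multicover, and the case $b=1$ is partial set cover.

### 1.1 Previous Work

Let $H_l=1+\frac12+\dots+\frac1l$. Each of the two extensions alone admits ratio $H_l$, by work of Rajagopalan and Vazirani [9] and Slavík [14]. Already for set cover, ratio $\ln l-\mathcal O(\ln\ln l)$ is hard to achieve [15]. For weighted set cover, Gupta, Lee and Li [5] obtained $H_l-\frac1{8l}+\epsilon$ by local search. For unit costs and uniform demand $b\ge 2$, El Ouali, Munstermann and Srivastav [4] showed that constant $l$ permits a constant-factor improvement on the ratio $\Delta-b+1$. They singled out $l$ as a parameter that controls approximability, and they left the partial problem open.

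The combination is much less understood. The first bounds, by Ran et al. [11], are useful only when $p/n$ is close to $1$. Ran, Shi and Zhang [10] gave a greedy algorithm with ratio $l$. For constant $p/n$, Shi et al. [13] serve $(1-\epsilon)p$ vertices at cost $\mathcal O(\epsilon^{-1}b\log^2n)\cdot\mathrm{Opt}$.

For unbounded $l$, a reduction from densest $k$-subgraph gives almost polynomial hardness under the Exponential Time Hypothesis (see [13]). For constant $l$, these results do not decide whether the best ratio is logarithmic or linear in $l$.

### 1.2 Our Results

Throughout the paper $b,l\ge2$ are constants, and
$$\rho:=\frac{l(b-1)}{b}\ge 1 .$$

In Theorem 3 we obtain ratio $\rho+\epsilon$ in deterministic polynomial time, for arbitrary costs, arbitrary degrees and demands at most $b$. In Theorem 4 we rule out ratio $\rho-\epsilon$, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. The hard instances have unit costs, all demands equal to $b$, and $\Delta\le b$.

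Under these two assumptions, therefore, the threshold is exactly $\rho$, and costs, unequal demands and large degrees do not change it. It jumps from about $\ln l$ for demand one to $l/2$ for demand two, and it tends to the greedy ratio $l$ as $b$ grows.

The algorithm needs no complexity assumption. With $b=2$ it covers weighted set cover and weighted partial set cover. It gives $3/2+\epsilon$ for $l=3$ and $2+\epsilon$ for $l=4$, where the bound of [5] quoted above is about $1.792$ and $2.052$. For $p=n$, ratio $l/2$ can also be derived directly from algorithms for weighted general factors [3], although we have not seen this stated. The main difficulty in the partial problem is that the served vertices have to be chosen together with the cover.

Our algorithm is a local search followed by a greedy repair. It offers a slowly rising price for each served vertex. Sharing an edge among several vertices then yields a saving but incurs fixed charges, both at the edge and at the vertices. We replace each fixed charge by half that charge per shared incidence, and we forbid the count one. The resulting potential is affine, and a structure theorem of Dudycz and Paluch [3] implies that its local minima are nearly global. The factor $(b-1)/b$ comes from comparing a local minimum with a mixture of the optimal solution and the empty one.

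Several ingredients have earlier sources. Pricing vertices and guessing expensive edges are standard in partial covering [6]. A modified potential guides the local search in [5]. Forbidding degree one is the device behind simplex matching [1].

The lower bound uses random sparsification, which goes back to Trevisan [15], in a variant of the configuration model [2]. The closest earlier argument is that of Lee and Manurangsi [7]. They sparsify instances with a very large gap and obtain Unique Games hardness $d/2-o(d)$ for Max 2-CSP of degree $d$. To be exact at every fixed $b$ and $l$, we count subgraphs according to their local densities.

Section 2 states the two external tools. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 lists open questions.

## 2 Definitions and Tools

We write $x^+=\max\{x,0\}$ and $c(C)=\sum_{E\in C}c(E)$. An *incidence* is a pair $(v,E)$ with $v\in E$. A *node* is an element of $V\cup\mathcal E$.

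Let $\Gamma$ be a loopless multigraph with degrees in $\{1,2,3\}$, in which every vertex has a set of *allowed degrees*. This set is $\{0,1\}$ at a vertex of degree one and $\{0,2\}$ at a vertex of degree two. At a vertex of degree three it is either $\{0,1,3\}$ or $\{0,2,3\}$. A *factor* is an edge set in which every vertex has an allowed degree.

**Theorem 1** (Dudycz and Paluch [3], see [12, Theorem 3.1]) *Let the edges of $\Gamma$ have real weights with positive sum. Then $\Gamma$ has a factor of positive weight in which at most two vertices have degree three.*

This is the cited theorem applied to the empty factor, which is not optimal because the whole edge set is a factor. The theorem provides a better factor in which all but at most two of the degree-three vertices of $\Gamma$ still have even degree. Parallel edges can be removed by subdivision.

For a $D$-regular graph $G$ on a vertex set $W$, let $P$ be its adjacency matrix divided by $D$. Put $P(S,S')=\sum_{u\in S,\,u'\in S'}P_{uu'}$.

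**Hypothesis 1** (SSEH, Raghavendra and Steurer [8]) *For every $\eta\in(0,\frac12)$ there is $\xi>0$ such that, given a regular graph $G$ and the integer $k=\xi|W|$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *YES: some $S\subseteq W$ with $|S|=k$ has $P(S,S)\ge(1-\eta)k$.*
- *NO: every $S\subseteq W$ with $|S|=k$ has $P(S,S)\le\eta k$.*

## 3 The Local Search Algorithm

We delete every vertex that lies in fewer than $b_v$ edges, and we assume $1\le p\le n$. Let $\gamma$ be the largest edge cost. We assume $\gamma>0$, since the problem is otherwise trivial. Let $a_v\le b\gamma$ be the total cost of the $b_v$ cheapest edges containing $v$.

A *configuration* $\sigma$ labels every incidence as *unused*, *plain* or *marked*, and gives every node $z$ a *spare bit* $t_z\in\{0,1\}$. Let $U_v$ be the set of edges $E$ for which $(v,E)$ is plain or marked. Let $\mu_z$ be the number of marked incidences at $z$, and put $s_z=\mu_z+t_z$. We require
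$$|U_v|=b_v\quad\text{for every vertex }v,\tag{1}$$
$$s_z\ne1\quad\text{for every node }z.\tag{2}$$

The labels and spare bits are the *positions* of $\sigma$, and $N$ denotes their number. In the *initial configuration* $\sigma^0$, each $U_v$ consists of the $b_v$ cheapest edges at $v$, and all $s_z$ are zero.

For a *price* $\lambda\ge0$, the *charges* of the nodes are
$$w_E=c(E),\qquad w_v=(a_v-\lambda)^+ .$$
The *potential* of $\sigma$ is
$$\Phi_\lambda(\sigma)=\lambda p+\sum_{v\in V}\varphi_v+\sum_{E\in\mathcal E}\varphi_E,$$
where
$$\varphi_v=c(U_v)-a_v+\tfrac12w_vs_v-(\lambda-a_v)^+,\qquad \varphi_E=\tfrac12w_Es_E-c(E)\mu_E .$$

Finally, define the set of *active* vertices and its cover by
$$A(\sigma,\lambda)=\{v\mid \mu_v\ge1\text{ or }a_v<\lambda\},\qquad C(\sigma,\lambda)=\bigcup_{v\in A(\sigma,\lambda)}U_v .$$
By (1), $C(\sigma,\lambda)$ serves every active vertex.

---

**Algorithm 1: PARTIAL SET $b$-MULTICOVER**

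**Input:** an instance as above and $\epsilon\in(0,1)$

**Output:** a set of edges serving at least $p$ vertices

1. Set $r:=\lceil 6bl^2/\epsilon\rceil$, $R:=48r$, $\sigma:=\sigma^0$ and $\lambda:=0$.
2. (Search) Look for a configuration $\sigma'$ that differs from $\sigma$ in at most $R$ positions and satisfies $\Phi_\lambda(\sigma')<\Phi_\lambda(\sigma)-\gamma/N$. If there is one, set $\lambda':=\lambda$. Otherwise set $\sigma':=\sigma$ and $\lambda':=\lambda+\gamma/p$.
3. If $|A(\sigma',\lambda')|<p$, set $(\sigma,\lambda):=(\sigma',\lambda')$ and go to step 2.
4. (Repair) Let $C:=C(\sigma,\lambda)$. Choose the $p-|A(\sigma,\lambda)|$ inactive vertices with smallest $a_v$, and add the $b_v$ cheapest edges at each of them to $C$.
5. Return $C$.

---

The potential can be read as follows. An active vertex receives $\lambda$ and buys its edges, and a mark refunds one purchase. A node with a mark has $s_z\ge2$, so it pays its charge $w_z$ at least once. For an edge the charge is its cost, and for a vertex it is the loss from serving that vertex on its own. The search stops just before $p$ vertices become active, and step 4 makes the output feasible.

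## 4 The Analysis

Put $T(\sigma)=\sum_z w_zs_z$, where the price will be clear from the context. Let $C^\circ(\sigma)\subseteq C(\sigma,\lambda)$ be the union of the sets $U_v$ with $\mu_v\ge1$.

**Lemma 1** *Let $\sigma$ be a configuration and $0\le\lambda\le\lambda'$. Write $A=A(\sigma,\lambda)$ and $C=C(\sigma,\lambda)$. Then*

(i) $c(C)+\lambda(p-|A|)\le\Phi_\lambda(\sigma)$,

(ii) $T(\sigma)\le3bl\cdot c(C^\circ(\sigma))$,

(iii) $\Phi_{\lambda'}(\sigma)\le\Phi_\lambda(\sigma)+(\lambda'-\lambda)p$.

*Proof* (i) For $v\notin A$ we have $(\lambda-a_v)^+=0$, so $\varphi_v\ge0$. For $v\in A$ we have $s_v\ge2$ or $w_v=0$. Since
$$w_v-(\lambda-a_v)^+=a_v-\lambda,\tag{3}$$
it follows that $\varphi_v\ge c(U_v)-\lambda$.

Let $u_E$ be the number of $v\in A$ with $E\in U_v$. Then $u_E\ge\mu_E$ and
$$\Phi_\lambda(\sigma)\ge\lambda(p-|A|)+\sum_E c(E)\left(u_E-\mu_E+\tfrac12s_E\right).$$
Each bracket is non-negative. For $E\in C$ it is at least $1$, because either $\mu_E=0$ and $u_E\ge1$, or $s_E\ge2$.

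(ii) By (2), only nodes with a mark contribute to $T(\sigma)$. An edge with a mark lies in $C^\circ(\sigma)$ and has $s_E\le l+1$. A vertex with a mark has $s_v\le b+1$ and $w_v\le c(U_v)$. Every edge belongs to at most $l$ of the sets $U_v$. Hence
$$T(\sigma)\le\big(l+1+(b+1)l\big)\,c(C^\circ(\sigma))\le3bl\cdot c(C^\circ(\sigma)).$$

(iii) Each $\varphi_v$ is non-increasing in $\lambda$, and $\varphi_E$ does not depend on $\lambda$. $\square$

The next lemma is the source of the ratio $\rho$.

**Lemma 2** *For every $\lambda\ge0$ there is a configuration $\sigma^*$ with $T(\sigma^*)\le3bl\cdot\mathrm{Opt}$ and*
$$\frac2b\,\Phi_\lambda(\sigma^*)+\Big(1-\frac2b\Big)\Phi_\lambda(\sigma^0)\le\rho\cdot\mathrm{Opt}.\tag{4}$$

*Proof* Let $O$ be an optimal solution, and let $V^*$ be a set of exactly $p$ vertices served by $O$. For $v\in V^*$, let $U_v$ consist of $b_v$ edges of $O$ containing $v$, and mark all these incidences. Treat the other vertices as in $\sigma^0$. Set $t_z=1$ exactly when $\mu_z=1$. This defines $\sigma^*$. Since $C^\circ(\sigma^*)\subseteq O$, Lemma 1(ii) bounds $T(\sigma^*)$.

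We compute the contribution of each node to the left side of (4). A vertex outside $V^*$ contributes $-(\lambda-a_v)^+\le0$. A vertex $v\in V^*$ has $s_v=\max\{2,b_v\}\le b$ and $c(U_v)\ge a_v$. By (3), it contributes
$$\frac2b\big(c(U_v)-a_v\big)+\frac{s_v}{b}\,w_v-(\lambda-a_v)^+\le c(U_v)-\lambda .$$
An edge contributes $0$ if $\mu_E\le1$, and $-c(E)\mu_E/b$ otherwise.

The terms $-\lambda$ cancel $\lambda p$, and $\sum_{v\in V^*}c(U_v)=\sum_{E\in O}c(E)\mu_E$. So the left side of (4) is at most
$$\sum_{E\in O:\ \mu_E=1}c(E)+\sum_{E\in O:\ \mu_E\ge2}\frac{b-1}{b}\,\mu_E\,c(E)\le\rho\cdot c(O).\qquad\square$$

Call $\sigma$ *stable* at price $\lambda$ if the search in step 2 finds no improving configuration. We now show that a stable configuration nearly minimizes the potential.

**Lemma 3** *If $\sigma$ is stable at price $\lambda$, then every configuration $\tilde\sigma$ satisfies*
$$\Phi_\lambda(\sigma)\le\Phi_\lambda(\tilde\sigma)+\frac{T(\sigma)+T(\tilde\sigma)}{2r}+\gamma .$$

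*Proof* Write $s_z$ and $\tilde s_z$ for the counts in $\sigma$ and $\tilde\sigma$. We partition the positions in which they differ into *links*. At a vertex $v$, by (1), as many incidences are unused only in $\sigma$ as are unused only in $\tilde\sigma$. Match these two groups arbitrarily, and let each pair be a link. Every other differing position is a link by itself.

To *apply* a link means to copy its positions from $\tilde\sigma$. Applying any set of links to $\sigma$ preserves (1), though possibly not (2). The formula for $\Phi_\lambda$ makes sense without (2), and it is a constant plus a sum of terms that each depend on one position. Hence there are numbers $\omega(g)$ such that applying a set $M$ of links lowers the potential by exactly $\omega(M)=\sum_{g\in M}\omega(g)$. The sum over all links is $\Phi_\lambda(\sigma)-\Phi_\lambda(\tilde\sigma)$.

Each link changes at most two counts $s_z$, each by $\pm1$. This is clear for a single position. For a pair $(v,E),(v,E')$ there are three cases. If no mark is involved, no count changes. If one mark is involved, the counts of $v$ and of one edge change. If two marks are involved, the counts of $E$ and $E'$ change and that of $v$ does not.

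Give each link a *positive* or *negative end* at every node whose count it raises or lowers. A node $z$ has at most $\tilde s_z$ positive and at most $s_z$ negative ends, and the difference of these two numbers of ends is $\tilde s_z-s_z$. We group the ends at $z$ into *joints* with the following allowed degrees.

- If $s_z,\tilde s_z\ge2$, pair positive with negative ends as long as possible, with allowed degrees $\{0,2\}$. Each remaining end forms its own joint, with $\{0,1\}$.
- If $s_z=0$, there are $\tilde s_z\ne1$ ends, all positive. Split them into pairs with $\{0,2\}$ and triples with $\{0,2,3\}$.
- If $\tilde s_z=0$, there are $s_z\neq1$ ends, all negative. Split them into pairs with $\{0,2\}$ and triples with $\{0,1,3\}$.

A joint at $z$ has charge $w_z$. Complete every link that has fewer than two ends by new joints of degree one and charge zero. The joints and links now form a multigraph $\Gamma$ as in Theorem 1, with at most $N$ links.

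**Claim 1** *If every joint at $z$ has an allowed degree in a set $M$ of links, then the count of $z$ after applying $M$ is not $1$.*

*Proof of Claim 1* In the first case the pairs have no net effect, so the new count lies between $s_z$ and $\tilde s_z$. In the second case each joint adds $0$, $2$ or $3$ to a count of zero. In the third case the new count is the number of unapplied ends, and each joint has $0$, $2$ or $3$ of these. This proves the claim.

Let $\hat w(g)$ be the sum of the charges of the two joints of $g$. Then $\sum_g\hat w(g)\le T(\sigma)+T(\tilde\sigma)$. Suppose that the lemma fails. Then the weights
$$\omega(g)-\frac{\hat w(g)}{2r}-\frac{\gamma}{N}$$
have positive sum. By Theorem 1 there is a factor $M$, with at most two joints of degree three, such that
$$\omega(M)-\frac{\hat w(M)}{2r}>\frac{\gamma}{N}\,|M|.\tag{5}$$

From now on degrees refer to $M$. Deleting the joints of degree three leaves paths and cycles. Number the joints consecutively along each of them. For a residue $i$ modulo $r$, call a joint *cut* if its number is congruent to $i$. By averaging, we can choose $i$ so that the cut joints of degree two have total charge at most $\hat w(M)/(2r)$.

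Partition $M$ into *pieces*, the classes of the equivalence relation generated by sharing an uncut joint. The uncut joints of degree at most two form runs of at most $2r-2$ joints, and each run meets at most $2r-1$ links. A piece involves at most two joints of degree three and at most six runs. It therefore has at most $6+6(2r-1)=12r$ links.

Apply a single piece to $\sigma$, and then flip the spare bit of every node whose count is $1$. The result is a configuration, and it differs from $\sigma$ in at most $4\cdot12r=R$ positions. A flip at $z$ raises the potential by at most $w_z/2$.

By Claim 1, a flip at $z$ occurs only if some joint at $z$ has a forbidden degree in the piece. Such a joint must be a cut joint of degree two, and it meets at most two pieces. The flips, summed over all pieces, therefore cost at most $\hat w(M)/(2r)$.

By (5), the decreases of the potential achieved by the individual pieces sum to more than $|M|\gamma/N$. There are at most $|M|$ pieces, so one of them achieves more than $\gamma/N$. This contradicts stability. $\square$

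**Theorem 2** *For constants $b,l\ge2$ and $\epsilon\in(0,1)$, Algorithm 1 runs in polynomial time and returns a feasible solution of cost at most*
$$(\rho+\epsilon)\,\mathrm{Opt}+(Rb+3)\gamma .$$

*Proof* Call the values taken by $(\sigma,\lambda)$ *states*. Every state has fewer than $p$ active vertices. So by Lemma 1(i),
$$0\le c(C(\sigma,\lambda))\le\Phi_\lambda(\sigma).\tag{6}$$

All vertices are active once $\lambda>b\gamma$, so step 3 accepts at most $bp$ price increases. The potential starts at $0$, and each increase raises it by at most $\gamma$, by Lemma 1(iii). Each accepted change of $\sigma$ lowers it by more than $\gamma/N$. By (6) there are at most $bpN$ such changes. One search examines $N^{\mathcal O(R)}$ candidates, so the running time is polynomial.

**Claim 2** *Every state satisfies $\Phi_\lambda(\sigma)\le(\rho+\epsilon)\mathrm{Opt}+3\gamma$.*

*Proof of Claim 2* Consider a stable state and put $\theta=3bl/(2r)\le\epsilon/(4l)$. Apply Lemma 3 to $\sigma^*$ and to $\sigma^0$, and average with weights $2/b$ and $1-2/b$. Note that $T(\sigma^0)=0$. Lemma 2, Lemma 1(ii) and (6) give
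$$\Phi_\lambda(\sigma)\le\rho\,\mathrm{Opt}+\theta\big(\Phi_\lambda(\sigma)+\mathrm{Opt}\big)+\gamma .$$
Since $\theta\le\frac12$ and $\rho+1\le2l$, we obtain
$$\Phi_\lambda(\sigma)\le\Big(\rho+\frac{\theta(\rho+1)}{1-\theta}\Big)\mathrm{Opt}+\frac{\gamma}{1-\theta}\le(\rho+\epsilon)\mathrm{Opt}+2\gamma .$$
The potential rises only on leaving a stable state, and then by at most $\gamma$. This proves the claim.

Let $(\sigma,\lambda)$ be the last state and $q=p-|A(\sigma,\lambda)|$. The rejected pair $(\sigma',\lambda')$ activates at least $q$ further vertices. There are two cases.

If $\lambda'=\lambda$, each of these vertices has acquired a mark. Then $q\le R$, and the repair costs at most $Rb\gamma$.

If $\lambda'=\lambda+\gamma/p$, each of them has $a_v<\lambda'$. Then the repair costs at most $\lambda q+\gamma$.

In both cases Lemma 1(i) bounds the cost of the output by $\Phi_\lambda(\sigma)+Rb\gamma$. Claim 2 completes the proof. $\square$

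It remains to remove the additive term.

**Theorem 3** *For all constants $b,l\ge2$ and $\epsilon>0$, PARTIAL SET $b$-MULTICOVER with non-negative costs, demands at most $b$ and edges of size at most $l$ has a deterministic polynomial-time approximation algorithm with ratio*
$$\frac{l(b-1)}{b}+\epsilon .$$

*Proof* We may assume $\epsilon<1$. Let $h=\lceil(Rb+3)/\epsilon\rceil$. We return the cheapest of the following candidates.

First, take all feasible sets of at most $h$ edges. Second, for each set $F$ of exactly $h$ edges, delete the edges outside $F$ that cost more than the cheapest edge of $F$, and then set the costs in $F$ to zero. If the new instance is feasible, run Algorithm 1 on it and add $F$ to the output. If all remaining costs are zero, take all remaining edges instead.

If some optimal solution has at most $h$ edges, it is a candidate. Otherwise, let $F$ consist of the $h$ most expensive edges of an optimal solution. The new instance has optimum at most $\mathrm{Opt}-c(F)$ and largest cost at most $\mathrm{Opt}/h$. By Theorem 2, the corresponding candidate costs at most
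$$c(F)+(\rho+\epsilon)(\mathrm{Opt}-c(F))+\epsilon\,\mathrm{Opt}\le(\rho+2\epsilon)\mathrm{Opt}.$$
Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. $\square$

## 5 A Matching Lower Bound

If every chosen edge is used by $l$ served vertices of demand $b$, then $pb/l$ edges serve $p$ vertices. If the incidences between the chosen edges and the served vertices form a forest, at least $(b-1)p$ edges are needed. The quotient is $\rho$. We show that, under SSEH, approximate versions of these two situations are hard to distinguish.

Let $L=\max\{b,l\}$ and fix a rational $\zeta\in(0,1)$. Choose constants $\vartheta,\eta\in(0,\frac12)$ with
$$\vartheta^{\zeta/2}(2e)^{L+1}\le\frac12,\qquad \eta\le\frac{\zeta\vartheta^2}{4L^2}.\tag{7}$$
Let $(G,k)$ be an instance of the problem in Hypothesis 1 for this $\eta$, where $G$ is $D$-regular. We may assume $k\ge2$. Let $Q$ be the least multiple of $blD$ with
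$$Q\ge16|W|^2\qquad\text{and}\qquad \eta Q\ge40(e^2L)^4|W|,\tag{8}$$
and put $K=kQ$.

For each $u\in W$ we create two *blocks*. The block $X_u$ has $Q/l$ nodes with $l$ *ports* each. The block $Y_u$ has $Q/b$ nodes with $b$ ports each. For every ordered pair $(u,u')$ we lay $QP_{uu'}$ *wires* between $X_u$ and $Y_{u'}$.

Every block then has $Q$ ports and $Q$ wire ends. We attach the wire ends to the ports by a uniformly random bijection, independently for all blocks. The result is a bipartite multigraph $B$ of polynomial size.

For blocks $\alpha,\beta$, let $q_{\alpha\beta}$ be the number of wires between them divided by $Q$. The matrix $(q_{\alpha\beta})$ is symmetric and has row sums $1$.

**Lemma 4**

(i) *Consider disjoint pairs of ports, the $i$th pair lying in blocks $\alpha_i$ and $\beta_i$. The probability that every pair is joined by a wire is at most $\prod_i\big(e^2q_{\alpha_i\beta_i}/Q\big)$.*

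(ii) *With probability at least $9/10$, at most $\eta K$ nodes of $B$ lie on cycles of length $2$ or $4$.*

*Proof* (i) There are at most $\prod_iQq_{\alpha_i\beta_i}$ ways to choose the wires. If a choice prescribes $j$ values of the bijection of a block, that bijection complies with probability
$$\frac1{Q(Q-1)\cdots(Q-j+1)}\le(Q!)^{-j/Q}\le(e/Q)^j .$$
Each pair prescribes two values, and the bound follows.

(ii) A cycle of length $j$ with a specified first node is described by a sequence of $j$ nodes, each with an ordered pair of its ports. A block offers at most $LQ$ choices of a node with such a pair. By (i), the expected number of such cycles is at most
$$(e^2L)^j\sum_{\alpha_1,\dots,\alpha_j}q_{\alpha_1\alpha_2}\cdots q_{\alpha_j\alpha_1}\le2|W|(e^2L)^j .$$
Sum over $j\in\{2,4\}$, and use Markov's inequality and (8). $\square$

**Lemma 5** *In the NO case, with probability at least $1-2^{-K}$, every set $Z$ of at most $K$ nodes spans at most $|Z|+\zeta K$ wires of $B$.*

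*Proof* For a set $Z$ with $|Z|\le K$, let $f_\alpha=|Z\cap\alpha|/|\alpha|$. For a node $z$ in block $\alpha$, write $f(z)=f_\alpha$. Call $\alpha$ *heavy* if $f_\alpha\ge\vartheta$, and *light* otherwise.

**Claim 3** *At most $\zeta K/2$ wires join two heavy blocks.*

*Proof of Claim 3* Every block has at least $Q/L$ nodes. So the set $S'$ of all $u$ for which $X_u$ or $Y_u$ is heavy has size at most $Lk/\vartheta$. Enlarge $S'$ to size $k$ if it is smaller.

A random $k$-subset of $S'$ contains any two given elements with probability at least $k(k-1)/|S'|^2\ge\vartheta^2/(2L^2)$. The NO condition therefore gives
$$P(S',S')\le\frac{2L^2}{\vartheta^2}\,\eta k\le\frac{\zeta k}{2}.$$
Multiplying by $Q$ proves the claim.

A *witness* for $Z$ is a family of disjoint ordered pairs (tail, head) of ports of $Z$ such that
$$\prod_{\text{pairs}}f_{\text{block of the head}}\le\vartheta^{\zeta K/2}\prod_{z\in Z}f(z).\tag{9}$$
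It is *present* if all its pairs are joined by wires.

**Claim 4** *If some set of at most $K$ nodes violates the bound of the lemma, then some set of at most $K$ nodes has a present witness.*

*Proof of Claim 4* Take an inclusion-minimal violating set $Z$. No component of $B[Z]$ is a tree, since deleting it would leave a violating set. So each component has a connected spanning subgraph with exactly one cycle. Orient that cycle cyclically and the other wires of the subgraph away from it. Every node of $Z$ is now the head of exactly one wire.

More than $\zeta K$ wires of $B[Z]$ remain. By Claim 3, at least $\zeta K/2$ of them have an end in a light block. Orient each of these towards such an end. The oriented wires satisfy (9), which proves the claim.

Now fix $Z$. By Lemma 4(i) and (9), a given witness is present with probability at most
$$\vartheta^{\zeta K/2}\prod_{z\in Z}f(z)\cdot\prod_{\text{pairs}}\frac{e^2q_{\alpha\beta}}{Qf_\beta},$$
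where $\alpha$ is the block of the tail and $\beta$ is the block of the head.

The set $Z$ has exactly $Qf_\beta$ ports in block $\beta$. So for a fixed tail, the sum of $q_{\alpha\beta}/(Qf_\beta)$ over all possible heads is at most $1$. There are at most $2^{LK}$ sets of tails, and a witness has at most $LK/2$ pairs. Hence
$$\Pr(Z\text{ has a present witness})\le\vartheta^{\zeta K/2}(2e)^{LK}\prod_{z\in Z}f(z).\tag{10}$$

Group the sets $Z$ by the numbers $j_\alpha=|Z\cap\alpha|$. Within one group, the sum of $\prod_{z\in Z}f(z)$ is
$$\prod_{\alpha:\ j_\alpha>0}\binom{|\alpha|}{j_\alpha}\Big(\frac{j_\alpha}{|\alpha|}\Big)^{j_\alpha}\le\prod_\alpha e^{j_\alpha}\le e^K .$$
By (8), the number of groups is at most $(Q+1)^{2|W|}\le2^{4|W|\sqrt Q}\le2^K$. Summing (10) over all $Z$ therefore gives at most
$$\big(\vartheta^{\zeta/2}(2e)^{L+1}\big)^K\le2^{-K},$$
by (7). Claim 4 completes the proof. $\square$

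**Theorem 4** *Assume SSEH and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. For all constants $b,l\ge2$ and $\epsilon>0$, no polynomial-time algorithm, deterministic or bounded-error randomized, approximates PARTIAL SET $b$-MULTICOVER with edges of size at most $l$ within*
$$\frac{l(b-1)}{b}-\epsilon .$$
*This holds even if all costs are $1$, all demands are $b$, and $\Delta\le b$.*

*Proof* Carry out the construction with $\zeta<\epsilon/(2l)$. The vertices of $\mathcal H$ are the nodes of the blocks $Y_u$. Its edges are the neighborhoods in $B$ of the nodes of the blocks $X_u$, with equal neighborhoods identified. Edge sizes are at most $l$, and degrees are at most $b$. Use unit costs, demand $b$, and
$$p=\lceil(1-\zeta)K/b\rceil\le K/b .$$

In the YES case, let $S$ be the set given by Hypothesis 1. Take the at most $K/l$ edges that come from the blocks $X_u$ with $u\in S$. Consider the $K/b$ vertices in the blocks $Y_u$ with $u\in S$. At most $\eta K$ of them have a wire to a block $X_{u'}$ with $u'\notin S$.

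Each of the others is served, unless two of its wires lead to the same node or to nodes with equal neighborhoods. Since $l\ge2$, such a vertex lies on a cycle of length $2$ or $4$. By Lemma 4(ii) and (7), with probability at least $9/10$ the number of served vertices is at least
$$K/b-2\eta K\ge(1-\zeta)K/b .$$
In that event $\mathrm{Opt}\le K/l$.

In the NO case, assume the conclusion of Lemma 5, and let $C$ be feasible. Suppose first that $|C|\le(b-1)p$. Form $Z$ from $p$ served vertices and one node for each edge of $C$. Then $|Z|\le bp\le K$, and $Z$ spans at least $bp$ wires. Hence $bp\le|C|+p+\zeta K$. Whether or not $|C|\le(b-1)p$, it follows that
$$|C|\ge(b-1)p-\zeta K\ge\Big(\frac{b-1}{b}-2\zeta\Big)K>(\rho-\epsilon)\frac Kl .$$

Given a $(\rho-\epsilon)$-approximation, run it on $\mathcal H$, repeating it if it is randomized. Answer YES exactly when it returns a feasible solution of size at most $(\rho-\epsilon)K/l$. This decides the problem of Hypothesis 1 with bounded error in polynomial time, so $\mathcal{NP}\subseteq\mathcal{BPP}$. $\square$

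## 6 Future Work

Theorem 4 relies on SSEH and on a randomized reduction, and it would be valuable to remove either. Its instances have a small ratio $p/n$, so the threshold for a prescribed fraction $p/n$, including the full problem $p=n$, is not determined here.

On the algorithmic side, the exponent of the running time depends on $b$, $l$ and $\epsilon$. We do not know whether this dependence can be avoided, or whether $3/2$ can be beaten for weighted set cover with sets of size three.
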